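\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathrm d}
\newcommand{\I}{\mathrm i}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Halting times at every vanishing tolerance]{Universality for eigenvalue algorithms on sample covariance matrices at every vanishing tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the limiting behavior of the halting time of the power method, the inverse power method and the unshifted QR algorithm (stopped when the last row deflates) for every tolerance $\epsilon\to0$. The input is an $N\times N$ real or complex sample covariance matrix, formed from independent standardized entries with bounded moments of all orders, with limiting aspect ratio in $(0,1)$. Deift and Trogdon showed that for $\epsilon\le N^{-5/3-c}$ the rescaled halting time converges to the reciprocal of the first gap of the Airy process. We prove that this law holds if and only if $\epsilon=o(N^{-2/3})$. When $\epsilon N^{2/3}$ has a finite positive limit, it is replaced by the law of a first passage time built from the whole Airy process. For $N^{-2/3}\ll\epsilon\ll N^{-2/7}$ the fluctuations are Gaussian. For $N^{-2/7}\ll\epsilon\ll1$ the halting time concentrates on at most two explicit integers. All the limits are universal.
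\end{abstract}

\maketitle

\section{Introduction}

This paper determines how long the power method (P), the inverse power method (IP) and the QR algorithm run when they compute an extreme eigenvalue of a large sample covariance matrix. The tolerance $\epsilon$ may tend to zero with the dimension $N$ at any rate. In each range of $\epsilon$, the limit law depends on the distribution of the entries only through the symmetry class.

Universality of runtimes was discovered experimentally by Pfrang, Deift and Menon \cite{PDM}, and was then observed for many other algorithms \cite{DMOT}. Deift and Trogdon gave the first proofs, for the Toda flow in \cite{DT-Toda} and for the three algorithms above in \cite{DT}. The main theorem of \cite{DT} assumes that the entries have subexponential tails and that
\begin{equation}\label{e:DT}
\epsilon\le N^{-5/3-c}\quad\text{for some fixed }c>0.
\end{equation}
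It says that the halting time $\tau$, divided by a constant multiple of $N^{2/3}\log(\epsilon^{-1}N^{-2/3})$, converges in distribution to the reciprocal of the first gap of the Airy point process. The extreme eigenvalues are a distance of order $N^{-2/3}$ apart, so \eqref{e:DT} asks for a tolerance more than $N$ times smaller than their spacing.

We replace \eqref{e:DT} by $\epsilon\to0$. For the ensembles of Definition~\ref{d:SCM} below, four regimes appear.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
tolerance & order of $\tau$ & fluctuations of $\tau$\\ \hline
$\epsilon\ll N^{-2/3}$ & $N^{2/3}\log(\epsilon^{-1}N^{-2/3})$ & reciprocal Airy gap\\
$\epsilon\sim cN^{-2/3}$ & $N^{2/3}$ & Airy first passage time\\
$N^{-2/3}\ll\epsilon=O(N^{-2/7})$ & $\epsilon^{-1}$ & rounded Gaussian\\
$N^{-2/7}\ll\epsilon\ll1$ & $\epsilon^{-1}$ & at most two values
\end{tabular}
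\end{center}

The mechanism is as follows. After $t$ steps each algorithm sees a spectral measure of the matrix, tilted by $\lambda^{2t}$ or $\lambda^{-2t}$. The quantity compared with $\epsilon^2$ is essentially the variance of the tilted measure. For $t\ll N^{2/3}$ this measure is spread over about $Nt^{-3/2}$ eigenvalues. Its variance has order $t^{-2}$ and relative fluctuations of order $(Nt^{-3/2})^{-1/2}$. Hence $\tau\asymp\epsilon^{-1}$, with fluctuations of order $\epsilon^{-7/4}N^{-1/2}$, and these reach one iteration at $\epsilon\asymp N^{-2/7}$. For $t\asymp N^{2/3}$ every point of the Airy process contributes, and for $t\gg N^{2/3}$ only the first two do.

The variance is not monotone in $t$, so an early halt must be excluded on all time scales at once. Rigidity and delocalization estimates lose a small power of $N$, which is too much near $\epsilon=N^{-2/3}$. Our main probabilistic tool, Proposition~\ref{p:fluct}, controls the spectral measure near an edge down to the eigenvalue spacing with no such loss.

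\subsection{Relation to earlier work}

The closest work is \cite{DT}. We use its stopping rules and its spectral formulae for the iterates. To our knowledge the range \eqref{e:DT} has not been enlarged since. Earlier average-case bounds for the power method are due to Kostlan \cite{Kostlan} and to Kuczy\'nski and Wo\'zniakowski \cite{KW}. For linear solvers and first-order methods, halting times at fixed tolerance are known to concentrate \cite{DT-CG,PT,PMPP}. Our last regime is an analog of those results.

A crossover at times of order $N^{2/3}$ was described by Fyodorov, Perret and Schehr \cite{FPS} for the zero-temperature spherical spin glass, which is a continuous-time power method. Yu \cite{Yu} studies the time needed to reach a given overlap with the extreme eigenvector of a Wigner matrix. Zhang \cite{Zhang} finds Airy points with independent $\chi^2$ weights in the critical regime for polynomial approximation of the top GOE eigenvector. These papers concern energies and overlaps, rather than the law of the stopping times of \cite{DT}.

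From random matrix theory we quote the local law and edge universality of Knowles and Yin \cite{KY}, together with the classical edge limits for Wishart matrices. Central limit theorems for spectral measures appear in \cite{BMP07,Yang} and, for Wigner matrices, in \cite{CES}. We prove the edge version that we need by combining two known methods: moment bounds from loop equations, as in Bourgade, Mody and Pain \cite{BMP}, and Green function comparison, as in \cite{EYY,KY}. The universality of edge eigenvectors goes back to \cite{KY-vec,BKYY}. Proposition~\ref{p:joint} is a form of it, which we rederive for both edges and both symmetry classes.

\subsection{Open questions}

We treat only the last row of the QR iterates, and not the time of first deflation of \cite{PDM}. The hard edge $N/M\to1$ is excluded. Our moment assumption is weaker than that of \cite{DT}, but we do not know the weakest one under which the results hold.

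\section{Main results}

\begin{definition}\label{d:SCM}
A sample covariance matrix (SCM) is a matrix $H=V^*V/M$, where $V$ is $M\times N$ with independent real $(\beta=1)$ or complex $(\beta=2)$ entries such that
\[
\E V_{ij}=0,\qquad \E|V_{ij}|^2=1,\qquad \E|V_{ij}|^p\le C_p\quad\text{for every }p.
\]
The constants $C_p$ do not depend on $i,j,N$. For $\beta=2$ we also require $\E V_{ij}^2=0$. The ratio $d=N/M$ converges to a limit in $(0,1)$.
\end{definition}

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $H$, and put $\lambda_\pm=(1\pm\sqrt d)^2$. With probability tending to one $H$ is invertible, and the definitions below may be made arbitrarily when it is not.

The QR iterates are $H_0=H$ and $H_{t+1}=RQ$, where $H_t=QR$. Let $v$ be a unit vector in $\mathbb R^N$ ($\beta=1$) or $\mathbb C^N$ ($\beta=2$), deterministic or random and independent of $H$. The two power methods produce
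\[
\lambda_{\mathrm P,t}=\frac{\langle v,H^{2t+1}v\rangle}{\langle v,H^{2t}v\rangle},\qquad
\lambda_{\mathrm{IP},t}=\frac{\langle v,H^{-2t}v\rangle}{\langle v,H^{-2t-1}v\rangle}.
\]
Following \cite{DT}, the halting time $\tau$ is the least integer $t\ge0$ with $E(t)\le\epsilon^2$. The function $E$, and three constants attached to each algorithm, are given in the next table, where $b_0=(1+d)/(16\sqrt d)$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
 & $E(t)$ & $\lambda_*$ & $a$ & $b$\\ \hline
QR & $\sum_{k<N}|[H_t]_{Nk}|^2$ & $\lambda_-$ & $\lambda_-$ & $\frac32-b_0$\\
IP & $|\lambda_{\mathrm{IP},t+1}^{-1}-\lambda_{\mathrm{IP},t}^{-1}|$ & $\lambda_-$ & $\sqrt{2/\lambda_-}$ & $-\frac78-b_0$\\
P & $|\lambda_{\mathrm P,t+1}-\lambda_{\mathrm P,t}|$ & $\lambda_+$ & $\sqrt{2\lambda_+}$ & $-\frac{11}8-b_0$
\end{tabular}
\end{center}
Define
\begin{equation}\label{e:const}
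\ell=\frac{d^{1/2}}{\lambda_*^{1/3}N^{2/3}},\qquad \kappa=\frac{\epsilon}{a\ell},\qquad
t_0=\sqrt{\frac38}\,\frac a\epsilon,\qquad \sigma^2=\frac{25\sqrt\pi}{64\beta}\,t_0^{7/2}\ell^{3/2}.
\end{equation}
Thus $\kappa\asymp\epsilon N^{2/3}$ and $\sigma\asymp\epsilon^{-7/4}N^{-1/2}$.

Let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of the stochastic Airy operator \cite{RRV}. Then $\{-\Lambda_j\}$ is the Airy$_\beta$ point process, and $-\Lambda_1$ has the Tracy--Widom law. Put $\Delta=\Lambda_2-\Lambda_1$. Let $\chi_1,\chi_2,\dots$ be independent of each other and of $(\Lambda_j)$, each distributed as the squared modulus of a standard real ($\beta=1$) or complex ($\beta=2$) Gaussian. They have mean $1$ and variance $2/\beta$. For $s,x>0$ set
\begin{equation}\label{e:S}
\cZ(s)=\sum_{j\ge1}\chi_je^{-s\Lambda_j},\qquad \cW=(\log\cZ)'',\qquad S(x)=\inf\{s>0:\cW(s)\le x^2\}.
\end{equation}
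We write $\Rightarrow$ for convergence in distribution and $\Phi$ for the standard normal distribution function.

\begin{theorem}[Universality at every vanishing tolerance]\label{t:main}
Let $H$ be an SCM and let $\epsilon=\epsilon_N>0$ tend to zero. For each of the algorithms QR, IP and P, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $\epsilon N^{2/3}\to0$. Let $\mathfrak g=\log(\lambda_2/\lambda_1)$ for QR and IP, and $\mathfrak g=\log(\lambda_N/\lambda_{N-1})$ for P. Then, jointly,
\[
\frac{\ell\,\tau}{\log\kappa^{-1}}\Rightarrow\frac1\Delta,\qquad
\mathfrak g\,\tau-\log\kappa^{-1}\Rightarrow\log\Delta+\frac12\log\frac{\chi_2}{\chi_1}.
\]
\item[(ii)] Suppose $\kappa\to\kappa_\infty\in(0,\infty)$. Then $0<S(\kappa_\infty)<\infty$ almost surely, and
\[
2\ell\,\tau\Rightarrow S(\kappa_\infty).
\]
\item[(iii)] Suppose $\epsilon N^{2/3}\to\infty$ and $\epsilon=O(N^{-2/7})$. Then
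\[
\sup_{k\in\mathbb Z}\left|\PP(\tau\le k)-\Phi\Big(\frac{k-t_0-b}{\sigma}\Big)\right|\to0.
\]
In particular, $(\tau-t_0)/\sigma\Rightarrow\mathcal N(0,1)$ if $\epsilon=o(N^{-2/7})$.
\item[(iv)] Suppose $\epsilon N^{2/7}\to\infty$. Then for every $\delta>0$,
\[
\PP\big(\lceil t_0+b-\delta\rceil\le\tau\le\lceil t_0+b+\delta\rceil\big)\to1.
\]
\end{enumerate}
\end{theorem}

Every sequence $\epsilon_N\to0$ has a subsequence in one of these cases. Since
\[
\ell^{-1}\log\kappa^{-1}=\lambda_*^{1/3}d^{-1/2}N^{2/3}\big(\log\epsilon^{-1}-\tfrac23\log N+O(1)\big),
\]
the first limit in (i) extends \cite[Theorem 1]{DT}. The statement there has an additional numerical factor $2^{-7/6}$, which does not arise with the present normalization of $\Lambda_j$. The second limit in (i) identifies the correction that is approximated by a constant in the numerical section of \cite{DT}. The range in (i) cannot be enlarged.

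\begin{corollary}\label{c:sharp}
In the setting of Theorem~\ref{t:main}, there are constants $c_N>0$ with $\tau/c_N\Rightarrow1/\Delta$ if and only if $\epsilon N^{2/3}\to0$.
\end{corollary}

The same threshold governs the accuracy of the output. Let $\hat\lambda$ be $[H_\tau]_{NN}$, $\lambda_{\mathrm{IP},\tau}$ or $\lambda_{\mathrm P,\tau}$, and let $\lambda_{\mathrm{ext}}$ be $\lambda_1$, $\lambda_1$ or $\lambda_N$, respectively. Put $\cM=-(\log\cZ)'-\Lambda_1>0$.

\begin{proposition}\label{p:error}
In the setting of Theorem~\ref{t:main}, let $\mathrm{err}=a|\hat\lambda-\lambda_{\mathrm{ext}}|/(\lambda_*\epsilon)$. In case \textup{(i)}, $\mathrm{err}/\kappa\Rightarrow1/\Delta$. In case \textup{(ii)}, $\mathrm{err}\Rightarrow\cM(S(\kappa_\infty))/\kappa_\infty$. In cases \textup{(iii)} and \textup{(iv)}, $\mathrm{err}\to\sqrt{3/2}$ in probability.
\end{proposition}

So the true error is always $O(\epsilon)$ in probability, and it is $o(\epsilon)$ exactly in case (i).

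Section~\ref{s:rmt} collects the random matrix estimates. Section~\ref{s:alg} expresses the three stopping rules through one Laplace transform. Theorem~\ref{t:main} and Corollary~\ref{c:sharp} are proved in Section~\ref{s:proofs}. Appendix~\ref{a:error} proves Proposition~\ref{p:error}. Appendix~\ref{a:fluct} proves the estimates on the spectral measure and does not use Sections~\ref{s:alg} and~\ref{s:proofs}.

\section{Estimates from random matrix theory}\label{s:rmt}

Fix one of the three algorithms, and take $v=e_N$ for QR. We may assume that $v$ is deterministic. Indeed, a limit theorem that holds for every deterministic sequence $v_N$ holds uniformly in $v$, and we can then condition on $v$. Positive constants $c,C$ may change from line to line.

Let $\mu$ be the spectral measure of $H$ at $v$, so that $\int g\,\D\mu=\langle v,g(H)v\rangle$. Let
\[
\rho(\D x)=\frac{\sqrt{[(\lambda_+-x)(x-\lambda_-)]_+}}{2\pi d\,x}\,\D x
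\]
be the Marchenko--Pastur law. We measure the distance from the relevant edge by
\[
y(x)=\log(x/\lambda_-)\quad\text{for QR and IP},\qquad y(x)=\log(\lambda_+/x)\quad\text{for P}.
\]
Since $|\D y|=\D x/x$ and $\lambda_+-\lambda_-=4\sqrt d$, the density of $N\rho$ in the variable $y\ge0$ is
\begin{equation}\label{e:density}
\frac{\sqrt y}{\pi\ell^{3/2}}\big(1+\gamma y+O(y^2)\big),\qquad \gamma=\pm\frac12-\frac{1+d}{8\sqrt d}.
\end{equation}
The sign is $+$ at the lower edge and $-$ at the upper edge.

Let $y_1\le\dots\le y_N$ be the values of $y$ at the eigenvalues, and let $u_1,\dots,u_N$ be corresponding orthonormal eigenvectors. Put
\[
\xi_j=y_j/\ell,\qquad w_j=N|\langle u_j,v\rangle|^2,\qquad \cZ_N(s)=\sum_{j=1}^Nw_je^{-s\xi_j}.
\]
Fix compact intervals $\cI'\subset\operatorname{int}\cI$ in $(0,\infty)$ such that $\cI'$ contains a neighborhood of the limit of $[\lambda_-,\lambda_+]$. Let $\Omega$ be the event that the spectrum of $H$ lies in $\cI'$.

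\begin{theorem}[Edge universality]\label{t:edge}
For an SCM, at either edge and for every fixed $k$, $(\xi_1,\dots,\xi_k)\Rightarrow(\Lambda_1,\dots,\Lambda_k)$. In particular $\PP(\Omega)\to1$.
\end{theorem}

For Gaussian entries see \cite[Theorems I.2.2 and I.2.3]{FS} and the references there. The general case follows from the edge universality theorem in \cite[Section 3.3]{KY}; see also \cite{PY}. We also use standard properties of the limit: the $\Lambda_j$ are distinct and tend to infinity, and for all $s>0$,
\begin{equation}\label{e:airy}
\E\sum_je^{-s\Lambda_j}<\infty,\qquad \E e^{s\Lambda_1}<\infty.
\end{equation}
These two bounds follow from the asymptotics of the Airy one-point density and from the Tracy--Widom tails.

Write $U\prec U'$ if, for all $\delta,D>0$, we have $\PP(|U|>N^\delta U')\le N^{-D}$ for large $N$. Let $m(z)=\int(x-z)^{-1}\rho(\D x)$ and $\underline m=dm-(1-d)/z$. With $X=V^*/\sqrt M$, define
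\[
G(z)=\begin{pmatrix}-I_N&X\\X^*&-zI_M\end{pmatrix}^{-1},\qquad
\Pi(z)=\begin{pmatrix}zm(z)I_N&0\\0&\underline m(z)I_M\end{pmatrix}.
\]
The upper left block of $G$ is $z(H-z)^{-1}$. For $z=x+\I h$ with $x\in\cI$ and $0<h\le1$, we have $|m|\asymp1$ and $\Im\underline m\le C|z-\lambda_*|^{1/2}$. The singular value decomposition of $X$ gives $\|G\|\le C/h$ for such $z$.

\begin{theorem}[{Anisotropic local law, \cite[Theorem 3.6]{KY}}]\label{t:local}
For an SCM,
\[
\langle p,(G(z)-\Pi(z))q\rangle\prec\sqrt{\frac{\Im\underline m(z)}{Nh}}+\frac1{Nh},
\]
uniformly in $x\in\cI$, $N^{-3/4}\le h\le1$ and deterministic unit vectors $p,q\in\mathbb C^{N+M}$. The bound depends on the laws of the entries only through the constants $C_p$.
\end{theorem}

We use the results of \cite{KY} with identity population covariance. For their complex versions see \cite[Section 2.1]{KY}.

Call $f\colon\mathbb R\to\mathbb R$ \emph{admissible} if $|f^{(k)}(u)|\le C_ke^{-c|u|}$ for all $k\ge0$. Bounds involving $f$ will depend on it only through these constants. Fix a smooth $0\le\phi_0\le1$ that is supported in $\cI$ and equals $1$ on $\cI'$. For a scale $\ell\le\eta\le1$ define
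\[
n=(\eta/\ell)^{3/2}\asymp N\eta^{3/2},\qquad f_\eta(x)=\phi_0(x)f\Big(\frac{y(x)}\eta\Big),\qquad Y_\eta(f)=\frac N{\sqrt n}\int f_\eta\,\D(\mu-\rho).
\]
The number of eigenvalues within distance $\eta$ of the edge has order $n$. By \eqref{e:density}, $N\int|f_\eta|\,\D\rho\le Cn$.

\begin{proposition}\label{p:fluct}
Let $H$ be an SCM and let $f$ be admissible.
\begin{enumerate}
\item[(a)] For every $\delta>0$ and $\ell\le\eta\le1$, $\E Y_\eta(f)^2\le C_\delta N^\delta$.
\item[(b)] For $\ell\le\eta\le N^{-1/4}$, $\E Y_\eta(f)^2\le C$.
\item[(c)] If $\eta\le N^{-1/4}$ and $\eta/\ell\to\infty$, then
\[
Y_\eta(f)\Rightarrow\mathcal N\Big(0,\frac2{\beta\pi}\int_0^\infty f(u)^2\sqrt u\,\D u\Big).
\]
\item[(d)] If $f$ has compact support, then $\sum_jw_jf(\xi_j)\Rightarrow\sum_j\chi_jf(\Lambda_j)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:fluct}. In (c), the ratio $\eta/\ell$ may grow arbitrarily slowly.

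\begin{proposition}\label{p:joint}
For an SCM, $\cZ_N(s)$ is tight for each $s>0$. For each $k$, $(\xi_j,w_j)_{j\le k}\Rightarrow(\Lambda_j,\chi_j)_{j\le k}$.
\end{proposition}

\begin{proof}
Choose an admissible $f$ that equals $e^{-su}$ on $[-K,\infty)$. On $\Omega\cap\{\xi_1\ge-K\}$ we have $\cZ_N(s)=Y_\ell(f)+O(1)$. Tightness follows from Proposition~\ref{p:fluct}(b) and Theorem~\ref{t:edge}. Each $w_j\le e^{\xi_j}\cZ_N(1)$ is then tight as well.

Let $(\Lambda_j',w_j')_{j\ge1}$ be a subsequential limit in distribution. The sequence $(\Lambda'_j)$ has the law of $(\Lambda_j)$, and so tends to infinity. Thus Proposition~\ref{p:fluct}(d) shows that the random measure $\mathfrak m=\sum_jw_j'\delta_{\Lambda_j'}$ has the law of $\sum_j\chi_j\delta_{\Lambda_j}$.

The number of atoms of $\mathfrak m$ in $(-\infty,K]$ is at most $\#\{j:\Lambda'_j\le K\}$. These two finite random variables have the same law, so they agree almost surely. Hence every $w_j'$ is positive, and $(\Lambda'_j,w'_j)$ is the ordered list of atoms and masses of $\mathfrak m$. This identifies its law.
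\end{proof}

\section{Formulae for the algorithms}\label{s:alg}

Statements about the algorithms are made on the event $\Omega$. For real $r$ set
\[
Z(r)=\int e^{-ry}\,\D\mu,\qquad L=\log Z,\qquad W=L''.
\]
Then $-L'(r)$ and $W(r)$ are the mean and variance of $y$ under the probability measure proportional to $e^{-ry}\mu$. Throughout this section $r=2t$.

\subsection{The two power methods}
Both $\lambda_{\mathrm P,t}/\lambda_+$ and $\lambda_-/\lambda_{\mathrm{IP},t}$ equal $e^{L(r+1)-L(r)}$, each with its own function $y$. Moreover,
\[
L(r+3)-L(r+2)-L(r+1)+L(r)=\int_0^2\!\!\int_0^1W(r+u+u')\,\D u'\,\D u\ge0.
\]

\subsection{The QR algorithm}
If $H^t=QR$, then $H_t=Q^*HQ$; see \cite[Section 5.2]{DT}. We have $H^{-t}=Q(R^*)^{-1}$, and $(R^*)^{-1}$ is lower triangular. Therefore $Qe_N$ is proportional to $H^{-t}e_N$, and $[H_t^k]_{NN}=\lambda_-^ke^{L(r-k)-L(r)}$. Also, $E(t)=[H_t^2]_{NN}-[H_t]_{NN}^2$ and
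\[
L(r-2)-2L(r-1)+L(r)=\int_0^1\!\!\int_0^1W(r-u-u')\,\D u'\,\D u.
\]

\subsection{The stopping rule}
In all three cases these identities give
\begin{equation}\label{e:E}
E(t)=\frac{a^2}\nu\,e^{J(t)}\Big(e^{\nu\overline W(t)}-1\Big),
\end{equation}
where
\begin{align*}
\text{QR:}&\quad \nu=1,\quad J=-2\int_{r-1}^rL',\quad \overline W=\int_0^1\!\!\int_0^1W(r-u-u')\,\D u'\,\D u,\\
\text{IP, P:}&\quad \nu=2,\quad J=\int_r^{r+1}L',\quad \overline W=\frac12\int_0^2\!\!\int_0^1W(r+u+u')\,\D u'\,\D u.
\end{align*}
So $\overline W(t)$ is an average of $W$ over part of $[2t-2,2t+3]$. It is centered at $2t-1$ for QR and at $2t+3/2$ otherwise.

We use \eqref{e:E} to define $E(t)$ for real $t\ge0$. Replacing $\mu$ by $\rho$ defines deterministic functions $Z_\rho$, $L_\rho$, $W_\rho$, $\overline W_\rho$ and $E_\rho$.

\section{Proofs of the main results}\label{s:proofs}

We first show that $E$ stays above $E_\rho/2$ up to a small multiple of $N^{2/3}$, which rules out an early halt. It then remains to study $E$ on the time scale where it crosses the level $\epsilon^2$.

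\subsection{Technical lemmas}

\begin{lemma}\label{l:det}
We have $W_\rho(r)\asymp(1+|r|)^{-2}$ for $r\ge-2$, and $E_\rho(t)\asymp(1+t)^{-2}$ for $t\ge0$. As $t\to\infty$,
\[
E_\rho(t)=\frac{3a^2}{8(t-b)^2}\big(1+O(t^{-2})\big).
\]
\end{lemma}

\begin{proof}
Integrate \eqref{e:density} against $y^ke^{-ry}$. This gives
\begin{equation}\label{e:Zrho}
NZ_\rho(r)=\frac{(\ell r)^{-3/2}}{2\sqrt\pi}\Big(1+\frac{3\gamma}{2r}+O(r^{-2})\Big),
\end{equation}
together with the termwise differentiated expansions. Hence
\[
L_\rho'(r)=-\frac3{2r}+O(r^{-2}),\qquad W_\rho(r)=\frac3{2r^2}\Big(1+\frac{2\gamma}r+O(r^{-2})\Big).
\]
Insert these in \eqref{e:E} with $r=2t$. We find $E_\rho=\frac{3a^2}{2r^2}(1+b'/r+O(r^{-2}))$. Here $b'=2\gamma+2+3$ for QR and $b'=2\gamma-3-\frac32$ otherwise; the second summand comes from the center of the average and the third from $e^J$. In each case $b'=4b$, which is the claimed expansion.

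On bounded intervals, $W_\rho$ and $E_\rho$ are positive and jointly continuous in their argument and in $d$. This gives the two-sided bounds.
\end{proof}

Fix a smooth $\phi_1$ that vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. Put $f_{k,s}(u)=\phi_1(u)u^ke^{-su}$. For $\ell\le\eta\le1$ and $s\in[\frac14,4]$, define
\[
R_\eta=\max_{0\le k\le3}\ \sup_{1/4\le s\le4}|Y_\eta(f_{k,s})|,\qquad \varrho=\frac{R_\eta}{\sqrt n},\qquad
\zeta(s)=\sqrt n\Big(\frac{Z(s/\eta)}{Z_\rho(s/\eta)}-1\Big).
\]

\begin{lemma}\label{l:scale}
For every $\delta>0$ we have $\E R_\eta^2\le C_\delta N^\delta$, and $\E R_\eta^2\le C$ if $\eta\le N^{-1/4}$. On $\Omega\cap\{y_1\ge-\eta\}\cap\{\varrho\le c\}$ we have $\|\zeta\|_{C^3[1/4,4]}\le CR_\eta$ and, for $\eta r\in[\frac14,4]$,
\begin{equation}\label{e:scale}
L'(r)-L'_\rho(r)=O(\eta\varrho),\qquad W(r)-W_\rho(r)=\eta^2\big(n^{-1/2}\zeta''(\eta r)+O(\varrho^2)\big).
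\end{equation}
On the same event, with $f_*=f_{2,1}-3f_{1,1}+\frac34f_{0,1}$,
\begin{equation}\label{e:zeta}
\zeta''(1)=2\sqrt\pi\,Y_\eta(f_*)+O(\eta R_\eta).
\end{equation}
\end{lemma}

\begin{proof}
Since $\partial_sf_{k,s}=-f_{k+1,s}$,
\[
\sup_s|Y_\eta(f_{k,s})|\le|Y_\eta(f_{k,1})|+\int_{1/4}^4|Y_\eta(f_{k+1,s})|\,\D s.
\]
The moment bounds now follow from Proposition~\ref{p:fluct}(a) and (b).

On $\Omega\cap\{y_1\ge-\eta\}$, both cutoffs equal $1$ on the supports of $\mu$ and $\rho$. Therefore
\[
\zeta(s)=\frac n{NZ_\rho(s/\eta)}\,Y_\eta(f_{0,s}).
\]
By \eqref{e:Zrho}, the first factor is $2\sqrt\pi s^{3/2}+O(\eta)$ in $C^3[\frac14,4]$. This proves the bound on $\zeta$ and \eqref{e:zeta}. To obtain \eqref{e:scale}, differentiate $L(r)-L_\rho(r)=\log(1+n^{-1/2}\zeta(\eta r))$.
\end{proof}

\begin{lemma}[No early halt]\label{l:early}
Let $B_{N,K}$ be the event that $E(t)\ge\frac12E_\rho(t)$ for all $0\le t\le1/(K\ell)$. Then
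\[
\lim_{K\to\infty}\liminf_{N\to\infty}\PP(B_{N,K})=1.
\]
\end{lemma}

\begin{proof}
If $\eta>N^{-1/4}$, then $n\ge cN^{5/8}$. So Lemma~\ref{l:scale} gives $\E R_\eta^2\le Cn^{1/4}$ on every scale, and hence
\begin{equation}\label{e:cheb}
\PP(\varrho>n^{-1/4})\le Cn^{-1/4}.
\end{equation}
Sum this over the scales $\eta=2^jK\ell\le1$, $j\ge0$, for which $n=(2^jK)^{3/2}$. Outside an event of probability at most $CK^{-3/8}+\PP(\xi_1<-K)+\PP(\Omega^c)$, we may apply \eqref{e:scale} on all these scales with $\varrho\le K^{-3/8}$. Thus
\[
|L'(r)-L_\rho'(r)|+|W(r)/W_\rho(r)-1|\le CK^{-3/8},\qquad 1\le r\le4/(K\ell).
\]

For $-2\le r\le1$, Proposition~\ref{p:fluct}(a) with $\eta=1$ shows that $\int y^ke^{-ry}\,\D(\mu-\rho)\to0$ in probability. On $\Omega$ these functions of $r$ are equicontinuous, so the convergence is uniform. The last display therefore extends to $r\ge-2$ with probability tending to one. Now take $K$ large and use \eqref{e:E}.
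\end{proof}

\subsection{Main estimates at and below the eigenvalue spacing}\label{s:fine}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(i)} and \textup{(ii)}]
It suffices to prove the limits along a further subsequence of any given subsequence. The function $E$ is determined by $(\xi_j,w_j)_{j\le N}$. By Proposition~\ref{p:joint} and Skorokhod's theorem, we may therefore assume that almost surely
\[
(\xi_j,w_j)\to(\Lambda_j,\chi_j)\ \text{ for all }j,\qquad \sup_N\cZ_N(1/k)<\infty\ \text{ for all }k\in\mathbb N.
\]
In Step 1 the constants may depend on the sample point, but not on $N$ once $N$ is large.

\emph{Step 1: asymptotics of $E$.} For $\Re s>1/k$,
\[
\sum_{j>j_0}w_j|e^{-s\xi_j}|\le e^{-(\Re s-1/k)\xi_{j_0}}\cZ_N(1/k).
\]
Hence $\cZ_N\to\cZ$ locally uniformly on $\Re s>0$, with all derivatives. So $\cW_N:=(\log\cZ_N)''\to\cW$ locally uniformly on $(0,\infty)$.

Next, write the variance as a sum over pairs:
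\[
\cZ_N(s)^2\,\cW_N(s)=\sum_{i<j}w_iw_j(\xi_i-\xi_j)^2e^{-s(\xi_i+\xi_j)}.
\]
For $s\ge1$, the pairs other than $(1,2)$ contribute at most $e^{-(s-1)(\xi_1+\xi_3)}\cZ_N(1)^2\cW_N(1)$. Similarly, $0\le\cZ_N(s)-w_1e^{-s\xi_1}\le e^{-(s-1)\xi_2}\cZ_N(1)$. Put $\Delta_N=\xi_2-\xi_1$. Since $\Lambda_1<\Lambda_2<\Lambda_3$ and $\chi_1,\chi_2>0$, we get
\begin{equation}\label{e:two}
\cW_N(s)=\frac{w_2}{w_1}\Delta_N^2e^{-s\Delta_N}\big(1+O(e^{-cs})\big),\qquad s\ge1.
\end{equation}

We have $W(r)=\ell^2\cW_N(\ell r)$ and $L'(r)=\ell(\log\cZ_N)'(\ell r)$. The mean $-(\log\cZ_N)'$ is decreasing and at least $\xi_1$. So $L'(r)=O(\ell)$ whenever $\ell r$ is bounded away from zero. With $s=2\ell t$, formula \eqref{e:E} now yields
\begin{align}
(a\ell)^{-2}E(t)&\to\cW(s)&&\text{locally uniformly in }s>0,\label{e:Elim}\\
(a\ell)^{-2}E(t)&=\frac{w_2}{w_1}\Delta_N^2e^{-s\Delta_N}\big(1+O(e^{-cs}+\ell)\big)&&\text{uniformly in }s\ge2.\label{e:Elarge}
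\end{align}
The stopping rule reads $(a\ell)^{-2}E(t)\le\kappa^2$.

\emph{Step 2: small times.} Let $\tau_K$ be the least integer $t\ge1/(K\ell)$ with $E(t)\le\epsilon^2$. On $B_{N,K}$, Lemma~\ref{l:det} gives $E(t)\ge cK^2\ell^2$ for $t\le1/(K\ell)$. Since $\kappa$ is bounded, $\tau=\tau_K$ on $B_{N,K}$ for large $K$ and $N$. By Lemma~\ref{l:early}, it is enough to study $\tau_K$ and then let $K\to\infty$.

If $B_{N,K}$ occurs for infinitely many $N$, then \eqref{e:Elim} gives $\cW(s)\ge cs^{-2}$ for $0<s\le2/K$. This has probability at least $\liminf_N\PP(B_{N,K})$. Hence $\cW(0+)=\infty$ almost surely. Also $\cW>0$, and $\cW(\infty)=0$ by \eqref{e:two}. Thus $0<S(x)<\infty$ for every $x>0$.

\emph{Step 3: case \textup{(i)}.} Here $\kappa\to0$. The time $\tau_K$ is finite by \eqref{e:Elarge}, and $\ell\tau_K\to\infty$ by \eqref{e:Elim}. Apply \eqref{e:Elarge} to both sides of $E(\tau_K)\le\epsilon^2<E(\tau_K-1)$. This gives
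\begin{equation}\label{e:halt}
\frac{w_2}{w_1}\Delta_N^2e^{-2\ell\tau_K\Delta_N}=\kappa^2(1+o(1)).
\end{equation}
Take logarithms and use $\ell\Delta_N=\mathfrak g$. Both limits in (i) follow.

\emph{Step 4: case \textup{(ii)}.} Let $S=S(\kappa_\infty)$. We claim that $\cW'(S)<0$ almost surely. Condition on $(\Lambda_j)$ and $(\chi_j)_{j\ge4}$, and regard $\cW$ as a smooth function of $(s,\chi_1,\chi_2,\chi_3)\in(0,\infty)^4$. With $\bar\Lambda=-(\log\cZ)'$,
\[
\frac{\partial\cW}{\partial\chi_j}=\frac{e^{-s\Lambda_j}}{\cZ}\Big((\Lambda_j-\bar\Lambda)^2-\cW\Big).
\]
This cannot vanish for three distinct values of $\Lambda_j$. So $\{\cW=\kappa_\infty^2\}$ is a smooth three-dimensional manifold. The critical points of its projection onto $(\chi_1,\chi_2,\chi_3)$ are the points where $\partial_s\cW=0$. By Sard's theorem their image has Lebesgue measure zero. Since $(\chi_1,\chi_2,\chi_3)$ has a density, $\cW'(S)\ne0$ almost surely. At a first passage from above the derivative cannot be positive, and the claim follows.

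Thus $\cW>\kappa_\infty^2$ on $(0,S)$, and $\cW<\kappa_\infty^2$ just to the right of $S$. The integer times form a grid of mesh $2\ell\to0$ in the variable $s$. So \eqref{e:Elim} gives $2\ell\tau_K\to S$ on $\{S>2/K\}$. Let $K\to\infty$.
\end{proof}

\subsection{Main estimates above the eigenvalue spacing}\label{s:coarse}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(iii)} and \textup{(iv)}]
Assume for now only that $\epsilon\to0$ and $\kappa\to\infty$. Take $\eta=1/(2t_0)=\sqrt{2/3}\,\kappa\ell$. Then $\eta\to0$ and $n\to\infty$. By \eqref{e:cheb}, $\varrho\to0$ in probability, and the event in Lemma~\ref{l:scale} has probability tending to one.

Note that $3a^2/8=\epsilon^2t_0^2$. By Lemma~\ref{l:det}, $E_\rho\ge3\epsilon^2$ on $[0,t_0/2]$ for large $N$. Since $t_0\ell\to0$, Lemma~\ref{l:early} shows that $\PP(\tau>t_0/2)\to1$.

Now let $t_0/2\le t\le3t_0/2$, and put $\vartheta=\eta+|t/t_0-1|$. Every $r\in[2t-2,2t+3]$ satisfies $|\eta r-1|\le3\vartheta$. By Lemma~\ref{l:scale} and the expansion of $W_\rho$,
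\[
\overline W-\overline W_\rho=\eta^2\big(n^{-1/2}\zeta''(1)+O(\varrho^2+\varrho\vartheta)\big),\qquad
\eta^2/\overline W_\rho=\tfrac23+O(\vartheta).
\]
Replacing $\rho$ by $\mu$ changes $J$ by $O(\eta\varrho)$. Hence \eqref{e:E} and Lemma~\ref{l:det} give
\[
\frac{E(t)}{\epsilon^2}=\frac{t_0^2}{(t-b)^2}\Big(1+\frac{2\zeta''(1)}{3\sqrt n}+O(\eta^2+\varrho^2+\varrho\vartheta)\Big).
\]
Set
\[
\Xi=\frac{t_0\zeta''(1)}{3\sqrt n}=O(t_0\varrho),\qquad T=t_0+b+\Xi.
\]
Take square roots and use $|t-t_0|\le|t-T|+C+Ct_0\varrho$. We obtain
\[
(t-b)\Big(\frac{\sqrt{E(t)}}\epsilon-1\Big)=T-t+O(\varrho|t-T|)+O(\eta+\varrho+t_0\varrho^2).
\]
Let $\Theta=C(\eta+\varrho+t_0\varrho^2)$ with $C$ large. When $\varrho$ is small, the right side is positive for $t\le T-\Theta$ and negative for $t\ge T+\Theta$. Also $(T\pm\Theta)/t_0\to1$ in probability. So, with probability tending to one,
\begin{equation}\label{e:sandwich}
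\lceil T-\Theta\rceil\le\tau\le\lceil T+\Theta\rceil.
\end{equation}
In particular $\tau/t_0\to1$ in probability.

Since $n=(2t_0\ell)^{-3/2}$, the definition \eqref{e:const} can be written as
\begin{equation}\label{e:sigma}
\sigma^2=\frac{25\sqrt{2\pi}}{256\beta}\,\frac{t_0^2}n.
\end{equation}
Thus $t_0\varrho\asymp\sigma R_\eta$.

\emph{Case \textup{(iv)}.} Here $\sigma\to0$. If $\eta\le N^{-1/4}$, then $\E R_\eta^2\le C$. Otherwise $\sigma\le CN^{-1/16}$ and $\E R_\eta^2\le C_\delta N^\delta$. Either way $\sigma R_\eta\to0$ in probability. So $\Xi$ and $\Theta$ tend to zero in probability, and \eqref{e:sandwich} proves (iv).

\emph{Case \textup{(iii)}.} Here $\sigma\ge c$, and $\eta\le N^{-1/4}$ for large $N$. So $R_\eta$ is tight and $\Theta/\sigma\to0$ in probability. For $u\ge0$ we have $f_*(u)=(u^2-3u+\frac34)e^{-u}$. Expanding the square,
\[
\int_0^\infty f_*^2\sqrt u\,\D u=\frac{\Gamma(3/2)}{2^{3/2}}\Big(\frac{945}{256}-6\cdot\frac{105}{64}+\frac{21}2\cdot\frac{15}{16}-\frac92\cdot\frac34+\frac9{16}\Big)=\frac{225\sqrt\pi}{1024\sqrt2}.
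\]
By \eqref{e:zeta} and Proposition~\ref{p:fluct}(c), $\sqrt n\,\Xi/t_0$ converges to a centered Gaussian with variance
\[
\frac{4\pi}9\cdot\frac2{\beta\pi}\cdot\frac{225\sqrt\pi}{1024\sqrt2}=\frac{25\sqrt{2\pi}}{256\beta}.
\]
By \eqref{e:sigma}, $(\Xi\pm\Theta)/\sigma\Rightarrow\mathcal N(0,1)$. The distribution functions converge uniformly, because $\Phi$ is continuous. Finally, \eqref{e:sandwich} gives
\[
\PP(T+\Theta\le k)-o(1)\le\PP(\tau\le k)\le\PP(T-\Theta\le k)+o(1)
\]
uniformly in $k\in\mathbb Z$. This proves (iii).
\end{proof}

\subsection{Sharpness of the threshold}

The laws in (i) and (ii) are distinguished by their tails.

\begin{lemma}\label{l:tails}
For each $\kappa_\infty>0$ there are $c,C>0$ such that, for all large $x$,
\[
\PP(S(\kappa_\infty)>x)\le Ce^{-cx},\qquad \PP(1/\Delta\ge x)\ge cx^{-\beta-1}.
\]
\end{lemma}

\begin{proof}
We have $\cM>0$ and $\cM'=-\cW$. Since $\cW>\kappa_\infty^2$ on $(0,S)$ and $\cZ(1)e^{\Lambda_1}\ge\chi_1$,
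\[
\kappa_\infty^2(S-1)\le\cM(1)\le2\int_{1/2}^1\cM\le2\log\cZ(\tfrac12)+\Lambda_1+2\log\chi_1^{-1}.
\]
Each term on the right has an exponentially decaying upper tail, by \eqref{e:airy} and the law of $\chi_1$. This is the first bound.

For the second, take Gaussian entries and work at the lower edge. Put $x_j=(\lambda_j-\lambda_-)/(\lambda_-\ell)$ and $u=x_2-x_1$, so that $u\Rightarrow\Delta$. By \eqref{e:laguerre} below, the density of $u$ given $\lambda_2,\dots,\lambda_N$ is proportional to $u^\beta e^{\varphi(u)}$. If $\lambda_2\in\cI'$, then for bounded $u$ and large $N$,
\[
0\le-\varphi''(u)\le\beta\sum_{j\ge3}(x_j-x_2)^{-2}+CN\ell^2.
\]
Lemma~\ref{l:linear} below gives $\E\#\{j:|x_j|\le x\}\le Cx^{3/2}$ for $1\le x\le c/\ell$, and for larger $x$ this is trivial. Hence $\E\sum_j(1+x_j^2)^{-1}\le C$. Together with Theorem~\ref{t:edge}, this shows that the bound on $-\varphi''$ is tight.

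We can therefore fix $K$ such that, for large $N$ and with probability at least $\frac12$,
\[
\PP(u\le K\mid\lambda_2,\dots,\lambda_N)\ge\tfrac12\qquad\text{and}\qquad -K\le\varphi''\le0\ \text{ on }[0,2K].
\]
On this event $\varphi'(0)\le2K^2$. Otherwise the density would increase on $[0,2K]$, and $(K,2K]$ would have conditional probability greater than $\frac12$. By concavity, $\varphi(\delta u)\ge\varphi(u)-2K^3$ for $0<\delta<1$ and $0\le u\le K$. A change of variables now gives $\PP(u\le\delta K)\ge\frac14e^{-2K^3}\delta^{\beta+1}$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sharp}]
Sufficiency is Theorem~\ref{t:main}(i). Conversely, suppose that $\tau/c_N\Rightarrow1/\Delta$ and that $\kappa\to\kappa_\infty\in(0,\infty]$ along a subsequence. If $\kappa_\infty=\infty$, then $\tau/t_0\to1$ in probability, so $1/\Delta$ would be constant. If $\kappa_\infty<\infty$, then by (ii), $1/\Delta$ would have the law of a constant multiple of $S(\kappa_\infty)$. Both conclusions contradict Lemma~\ref{l:tails}.
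\end{proof}

\appendix

\section{The error at the halting time}\label{a:error}

\begin{proof}[Proof of Proposition~\ref{p:error}]
By Section~\ref{s:alg} and the mean value theorem, $y(\hat\lambda)=-L'(r')$ for some $r'$ with $|r'-2\tau|\le1$. Both $y_1$ and $L'(r')$ tend to zero in probability, by Sections~\ref{s:fine} and~\ref{s:coarse}. Therefore
\[
\mathrm{err}=\frac{-L'(r')-y_1}{\kappa\ell}\,(1+o(1)).
\]

In cases (i) and (ii), use the coupling of Section~\ref{s:fine} and put $s=\ell r'$. Then
\[
\frac{-L'(r')-y_1}\ell=\frac1{\cZ_N(s)}\sum_{j\ge2}w_j(\xi_j-\xi_1)e^{-s\xi_j}.
\]
In case (ii) this converges to $\cM(S)$. In case (i), $s\to\infty$, and the argument for \eqref{e:two} shows that it equals $(w_2/w_1)\Delta_Ne^{-s\Delta_N}(1+o(1))$. By \eqref{e:halt}, this is $(1+o(1))\kappa^2/\Delta$.

In cases (iii) and (iv), $\eta r'\to1$ in probability, where $\eta=\sqrt{2/3}\,\kappa\ell$. So \eqref{e:scale} gives $-L'(r')/\eta\to\frac32$, while $y_1/\eta\to0$. Hence $\mathrm{err}\to\frac32\sqrt{2/3}=\sqrt{3/2}$.
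\end{proof}

\section{Fluctuations of the spectral measure at the edge}\label{a:fluct}

We prove Proposition~\ref{p:fluct}, first for Gaussian entries and then by comparison. Both steps use the Helffer--Sj\"ostrand formula. Let $\phi_2$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For an integer $K\ge2$ and $z=x+\I h$, put
\[
\tilde f(z)=\phi_2(h/\eta)\sum_{k=0}^Kf_\eta^{(k)}(x)\frac{(\I h)^k}{k!}.
\]
Then
\begin{equation}\label{e:HS}
f_\eta(\lambda)=\frac2\pi\Re\int_{\cI}\int_0^\eta\frac{\bar\partial\tilde f(z)}{\lambda-z}\,\D h\,\D x,\qquad
|\bar\partial\tilde f(z)|\le\frac{C_K}\eta\Big(\frac h\eta\Big)^Ke^{-c|x-\lambda_*|/\eta}.
\end{equation}

\subsection{Gaussian entries}

For Gaussian entries the eigenvalues have joint density proportional to
\begin{equation}\label{e:laguerre}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_j\lambda_j^{\beta(M-N+1)/2-1}e^{-\beta M\lambda_j/2}.
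\end{equation}
The eigenvectors are Haar distributed and independent of the eigenvalues. We may therefore write $w_j=\chi_j/\bar\chi$, where $\bar\chi=N^{-1}\sum_{j\le N}\chi_j$ and the $\chi_j$ are independent of the eigenvalues.

\begin{lemma}\label{l:linear}
For Gaussian entries, admissible $f$ and $\ell\le\eta\le1$,
\[
\E\Big(\sum_jf_\eta(\lambda_j)-N\int f_\eta\,\D\rho\Big)^2\le C.
\]
\end{lemma}

\begin{proof}
We adapt the method of \cite{BMP}. Fix $z=x+\I h$ with $x\in\cI$ and $0<h\le1$. Let $m_N=N^{-1}\sum_j(\lambda_j-z)^{-1}$ and
\[
P(u)=dzu^2+(z+d-1)u+1=dz(u-m)(u-\tilde m),\qquad \tilde m=\frac1{dzm}.
\]
Integrate by parts in \eqref{e:laguerre} along the vector field with components $\lambda_j/(\lambda_j-z)$. There are no boundary terms. With $F=\overline{P(m_N)}$ we obtain the loop equation
\begin{equation}\label{e:loop}
\E[P(m_N)F]=\frac{1-2/\beta}{MN}\,\E\sum_j\frac{\lambda_jF}{(\lambda_j-z)^2}+\frac2{\beta MN}\,\E\sum_j\frac{\lambda_j}{\lambda_j-z}\frac{\partial F}{\partial\lambda_j}.
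\end{equation}

Put $A=|m_N-m|$, $B=|m_N-\tilde m|$, $D=|m-\tilde m|$ and $\theta=1/(Nh)$. Then $|P(m_N)|\asymp AB$ and $|\partial F/\partial\lambda_j|\le C(A+B)/(N|\lambda_j-z|^2)$. Taking imaginary parts in $zm_N-z\tilde m$ gives
\begin{equation}\label{e:B}
|z|B\ge\frac hN\sum_j\frac{\lambda_j}{|\lambda_j-z|^2}+c\Im m.
\end{equation}
So \eqref{e:loop} implies $\E A^2B^2\le C\theta\,\E AB^2+C\theta^2\,\E(A+B)B$. By Young's inequality,
\begin{equation}\label{e:AB}
\E A^2B^2\le C\theta^2(\E B^2+\theta^2).
\end{equation}

The discriminant of $P$ is $(z-\lambda_-)(z-\lambda_+)$, so $D\le C|z-\lambda_*|^{1/2}$. Restricting the integral for $\Im m$ to points within $|z-\lambda_*|$ of $\lambda_*$ gives $\Im m\ge ch|z-\lambda_*|^{-1/2}$. Let $q=|z-\lambda_*|/h\ge1$. By \eqref{e:B} we have $D\le CqB$, and hence
\[
B\le A+D\le B+2D\le CqB.
\]
Write $U=\E A^2$. Jensen's inequality and \eqref{e:AB} give
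\[
U(U+D^2)\le\E A^2(A+D)^2\le Cq^2\theta^2(U+D^2+\theta^2).
\]
Considering the cases $U\le\theta^2$ and $U>\theta^2$ separately, we conclude that $U\le Cq^2\theta^2$. That is,
\[
N\,(\E|m_N-m|^2)^{1/2}\le C|z-\lambda_*|/h^2.
\]
Insert this in \eqref{e:HS} with $K=2$ and apply Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fluct}\textup{(b)--(d)} for Gaussian entries]
Let $g_j$ be the value of $f_\eta$ at the eigenvalue with weight $w_j$. Then
\[
Y_\eta(f)=n^{-1/2}\sum_j(w_j-1)g_j+n^{-1/2}\Big(\sum_jg_j-N\int f_\eta\,\D\rho\Big).
\]
By Lemma~\ref{l:linear}, the second term is $O(n^{-1/2})$ in $L^2$. The vector $(w_j/N)$ is Dirichlet distributed with all parameters $\beta/2$. So, given the eigenvalues, the first term has mean zero and variance at most $\frac2{\beta n}\sum_jg_j^2$. Lemma~\ref{l:linear} applied to $f^2$ gives $\E\sum_jg_j^2\le Cn$. This proves (b).

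In (c) we have $n\to\infty$ and $n/N\to0$. By Lemma~\ref{l:linear} and \eqref{e:density}, $n^{-1}\sum_jg_j$ is tight and $n^{-1}\sum_jg_j^2\to\pi^{-1}\int_0^\infty f^2\sqrt u\,\D u$ in probability. The first term equals
\[
\frac1{\bar\chi\sqrt n}\sum_j(\chi_j-1)g_j-\frac{\bar\chi-1}{\bar\chi\sqrt n}\sum_jg_j.
\]
The last part has order $\sqrt{n/N}$ in probability. The $g_j$ are bounded, so Lyapunov's theorem applies to the first part conditionally on the eigenvalues. This proves (c).

Part (d) follows from Theorem~\ref{t:edge} and $\bar\chi\to1$.
\end{proof}

\subsection{General entries}

Let $\E^{\mathrm G}$ denote expectation for Gaussian entries of the same symmetry class.

\begin{lemma}\label{l:compare}
Let $H$ be an SCM and let $f$ be admissible. Then $Y_\eta(f)\prec1$ for $\ell\le\eta\le1$. Suppose also that $\eta\le N^{-1/4}$, and that $F\in C^4(\mathbb R)$ and its first four derivatives grow at most polynomially. Then
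\[
|\E F(Y_\eta(f))-\E^{\mathrm G}F(Y_\eta(f))|\le CN^{-1/20}.
\]
\end{lemma}

This lemma completes the proof of Proposition~\ref{p:fluct}. Part (a) follows from the first assertion, since $|Y_\eta(f)|\le CN$. For (b) take $F(u)=u^2$. For (c) and (d) compare characteristic functions, noting that in (d) we have $\sum_jw_jf(\xi_j)=Y_\ell(f)+N\int f_\ell\,\D\rho$ for large $N$.

\begin{proof}
\emph{Step 1: reduction to the resolvent.} Fix a small $\delta>0$. Put $\psi=N^{-1/2}\eta^{-1/4}$ and
\[
\mathcal D=\{x+\I h:\ x\in\cI,\ |x-\lambda_*|\le N^\delta\eta,\ N^{-\delta}\eta\le h\le\eta\}.
\]
Regard $v$ as a vector in the first block of $\mathbb C^{N+M}$, and write $G_{pq}=\langle p,Gq\rangle$. Integrate \eqref{e:HS} against $\mu-\rho$, with $K\ge2/\delta$. The Stieltjes transform of $\mu-\rho$ is $(G_{vv}-\Pi_{vv})/z$, and it is bounded by $2/h$. So the complement of $\mathcal D$ contributes $O(N^{-1})$ to $Y_\eta(f)$. Also $N\eta/\sqrt n\asymp\psi^{-1}$ and $\int|\bar\partial\tilde f|\le C\eta$. Therefore
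\[
Y_\eta(f)=\hat Y+O(N^{-1}),\qquad \hat Y=\psi^{-1}\Re\int_{\mathcal D}(G_{vv}-\Pi_{vv})\,\D\omega,
\]
where $\omega$ is a deterministic complex measure of total variation at most $C$.

Since $\eta\ge\ell$, the error in Theorem~\ref{t:local} is at most $CN^\delta\psi$ on $\mathcal D$. By a net argument, that theorem holds simultaneously for all $z\in\mathcal D$. Thus $Y_\eta(f)\prec N^\delta$. As $\delta$ is arbitrary, the first assertion follows. For the second it suffices to compare the expectations of $\cF=F(\hat Y)$.

Below, $U\lesssim U'$ means that $|U|\le N^{C\delta}U'$ outside an event of probability smaller than any power of $N^{-1}$, with $C$ independent of $\delta$. Such events are negligible in the expectations that follow, because $\|G\|\le CN$ on $\mathcal D$ and the entries have all moments.

\emph{Step 2: derivatives in one entry.} Let $i$ and $\alpha$ denote coordinate vectors of the first and second block, and put $p_i=|v_i|+\psi$. Since $N^{-1/2}\le\psi\le CN^{-1/3}$,
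\begin{equation}\label{e:sums}
\sum_ip_i\le CN\psi,\qquad \sum_ip_i^k\le C(1+N\psi^k)\quad(k=2,3,4).
\end{equation}
By Theorem~\ref{t:local}, uniformly on $\mathcal D$,
\begin{equation}\label{e:entries}
\begin{gathered}
G_{vi},\,G_{iv}\lesssim p_i,\qquad G_{ii},\,G_{\alpha\alpha}\lesssim1,\\
G_{v\alpha},\,G_{\alpha v},\,G_{i\alpha},\,G_{\alpha i},\,G_{\alpha\alpha}-\underline m,\,G_{vv}-\Pi_{vv}\lesssim\psi.
\end{gathered}
\end{equation}
These bounds persist, uniformly in $0\le s\le1$, when the single entry $X_{i\alpha}$ is replaced by $sX_{i\alpha}$. Indeed $X_{i\alpha}\lesssim N^{-1/2}$. By the resolvent identity, the nine quantities $G_{pq}$ with $p,q\in\{v,i,\alpha\}$ then change by $\lesssim N^{-1/2}\le\psi$.

Let $\partial^k$ be any derivative of order $k$ in the real coordinates of $X_{i\alpha}\in\mathbb R^\beta$. Then $\partial^kG_{vv}$ is a linear combination, with bounded constant coefficients, of the monomials
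\begin{equation}\label{e:mono}
G_{va_1}G_{b_1a_2}\cdots G_{b_{k-1}a_k}G_{b_kv},\qquad \{a_l,b_l\}=\{i,\alpha\}\ \text{ for each }l.
\end{equation}
By \eqref{e:entries}, $\partial\hat Y\lesssim p_i$, and $\partial^k\hat Y\lesssim p_i^2/\psi$ for $k=2,3,4$. Also $F^{(k)}(\hat Y)\lesssim1$. The chain rule gives
\begin{equation}\label{e:chain}
\partial^4\cF\lesssim\frac{p_i^2}\psi+\frac{p_i^4}{\psi^2},\qquad
\partial^3\cF-F'(\hat Y)\,\partial^3\hat Y\lesssim\frac{p_i^3}\psi.
\end{equation}

\emph{Step 3: interpolation.} Let $X^{\mathrm G}$ be an independent Gaussian matrix, and put $X(\theta)=X\cos\theta+X^{\mathrm G}\sin\theta$ for $0\le\theta\le\pi/2$. These ensembles satisfy Definition~\ref{d:SCM} uniformly in $\theta$, so Step 2 applies to them. We have
\[
\frac{\D}{\D\theta}\E\cF(X(\theta))=\sum_{i,\alpha}\E\big[\dot X_{i\alpha}\cdot\nabla_{i\alpha}\cF\big].
\]
Expand $\nabla_{i\alpha}\cF$ to second order about $X_{i\alpha}=0$. The Taylor coefficients are independent of $(X_{i\alpha},\dot X_{i\alpha})$. The constant term contributes zero because $\E\dot X_{i\alpha}=0$. The linear term contributes zero because the Hessian is symmetric and the covariance matrix of $X_{i\alpha}(\theta)\in\mathbb R^\beta$ does not depend on $\theta$. In the quadratic term, take the expectation over $(X_{i\alpha},\dot X_{i\alpha})$, and then move the point of evaluation from $0$ back to $X_{i\alpha}$. This costs another error involving $\partial^4\cF$. The result is
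\begin{equation}\label{e:interp}
\frac{\D}{\D\theta}\E\cF=N^{-3/2}\sum_{i,\alpha}\sum_{\partial^3}c_{i\alpha}(\partial^3)\,\E\,\partial^3\cF
+O\Big(N^{-2+C\delta}\sum_{i,\alpha}\Big(\frac{p_i^2}\psi+\frac{p_i^4}{\psi^2}\Big)\Big),
\end{equation}
with bounded deterministic coefficients $c_{i\alpha}(\partial^3)$. By \eqref{e:sums}, the last term is $O(N^{C\delta}(\psi+\eta^{1/2}))$.

\emph{Step 4: the third-order term.} Any part of $\partial^3\cF$ that is $\lesssim p_i^3/\psi$ contributes to \eqref{e:interp} at most
\[
N^{-1/2+C\delta}\,\frac{1+N\psi^3}\psi=N^{C\delta}\big(\eta^{1/4}+(N\eta)^{-1/2}\big).
\]
By \eqref{e:chain}, only $F'(\hat Y)\partial^3\hat Y$ remains. Consider a monomial \eqref{e:mono} with $k=3$. If one of its two middle factors is off-diagonal, it is $\lesssim p_i^2\psi\le p_i^3$. After division by $\psi$, it is covered by the last estimate. The other monomials are
\[
G_{vi}G_{\alpha\alpha}G_{ii}G_{\alpha v}\qquad\text{and}\qquad G_{v\alpha}G_{ii}G_{\alpha\alpha}G_{iv}.
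\]
In these we replace $G_{\alpha\alpha}$ by $\underline m$, at a cost $\lesssim p_i\psi^2\le p_i^3$.

Now sum over $\alpha$ before taking absolute values. For fixed $i$, the vector $(c_{i\alpha})_\alpha$ is deterministic, lies in the second block and has norm $O(\sqrt N)$. Since $\Pi$ is block diagonal, Theorem~\ref{t:local} gives
\[
\sum_\alpha c_{i\alpha}G_{\alpha v},\ \sum_\alpha c_{i\alpha}G_{v\alpha}\lesssim\sqrt N\psi.
\]
The other factors, including $F'(\hat Y)$, do not depend on $\alpha$. So these two monomials contribute at most $N^{-1+C\delta}\sum_ip_i\le CN^{C\delta}\psi$.

Altogether,
\[
\Big|\frac{\D}{\D\theta}\E\cF\Big|\le CN^{C\delta}\big(\eta^{1/4}+(N\eta)^{-1/2}+\psi\big)\le CN^{-1/16+C\delta}.
\]
Choose $\delta$ small and integrate over $\theta$.
\end{proof}

\end{document}
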